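\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=.9in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb R}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{A dichotomy for surrogate-assisted inference under complex nonignorable missing mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an outcome is missing at random, a low-dimensional outcome model can take the place of an accurate propensity estimate. We determine when this remains true if missingness also depends on the outcome. A binary outcome $Y$ depends on $p$ continuous covariates and surrogates through an unknown index of dimension $d<p/2$. It is observed with probability $\Lambda(h+qY)$. Here $\Lambda$ is a known increasing analytic link, $q$ is an unknown function of the index, and $h$ is an unknown, merely continuous function of all $p$ variables. We assume that the functions of the index have smoothness above $d+1$, that the outcome depends on all $d$ index directions, and that the propensity varies on affine sections of codimension $2d$. The target is a weighted mean over an interior part of a convex support. Exactly two cases occur. If $\Lambda$ is affine, or is an exponential plus a nonzero constant, there is a root-$n$ asymptotically normal estimator. It needs no designated instrument and no convergence rate for the propensity. For every other link, no estimator attains any prescribed rate throughout the model. The second case includes the logistic and probit links, under which the target is identified. For these two links, if $h$ has H\"older smoothness $\nu<p/4$, the error is at least of order $n^{-4\nu/(4\nu+p)}$ in a local experiment around any smooth law with nonvanishing $q$. For the logistic link this is the exact order in that experiment.
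\end{abstract}

\section{Introduction}

Patient-reported outcomes are often collected by a survey that most patients never return. Whether a patient answers depends on many recorded factors, in a way that is hard to model. It may also depend on the outcome itself, since patients who recover poorly may be less willing to report. An analyst who wants confidence intervals for a mean, or for the coefficients of a working prediction model, faces both problems at once.

For outcomes missing at random (MAR), the first problem is well studied. With no structure in either the propensity or the outcome regression, uniformly consistent estimation is impossible (Robins and Ritov, 1997). Double machine learning asks for convergence rates for both functions (Chernozhukov et al., 2018). Park et al.\ (2022) showed how to avoid estimating the propensity. They call a surrogate informative if the outcome depends on the surrogate and the covariates only through a few linear combinations. They then debias an imputation estimator with a weight that depends on this index alone. Their argument uses MAR throughout.

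Without MAR, the standard device is a selection model in which a link function combines a covariate effect with a selection bias function of the outcome (Heckman, 1979; Robins et al., 2000). The bias function is either varied in a sensitivity analysis or identified through a designated instrument (Tchetgen Tchetgen and Wirth, 2017; Sun et al., 2018). Olsen (1980) used a linear probability model for selection. Zhang et al.\ (2025) use a multiplicative model for nonresponse with a known instrument, and obtain root-$n$ inference under product-rate conditions on the nuisance estimates. Zhao et al.\ (2021) use dimension reduction to search for a variable that is excluded from the response model.

It is also known that nonlinearity of the propensity can play the role of an instrument (Escanciano et al., 2016). Pan and Zhang (2024) and Kim and Lee (2025) use this to estimate the slopes of a linear outcome equation. Both need a convergence rate for the propensity; Kim and Lee, for example, assume an error of $o_p(n^{-1/4})$. These methods therefore bring back the requirement that an informative surrogate was meant to remove.

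This paper asks which nonignorable mechanisms allow inference without that requirement. We keep the index model for the outcome, let the selection bias be an unknown function of the index and the outcome, and assume only continuity of the covariate effect. Our main result, Theorem~\ref{thm:main}, answers the question for binary outcomes and all increasing analytic links. It assumes continuous covariates on a convex support, smooth and nondegenerate functions of the index, a propensity that varies beyond any $2d$ linear combinations, and a target supported away from the boundary. Under these conditions, root-$n$ estimation is possible at every law if and only if
\[
\Lambda(t)=\lambda_0+\lambda_1t
\qquad\text{or}\qquad
\Lambda(t)=\lambda_0+\lambda_1e^{\lambda_2t}\ \text{ with }\lambda_0\neq0 .
\]
For all other links there is no rate at all, however slow. Thus the linear probability and multiplicative models belong to the only family for which a rough propensity is harmless, while the logistic and probit links do not. The result is in the spirit of Chamberlain's (2010) classification of links for binary panel data, although the distinguished links are different.

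The positive half of the result holds for any bounded outcome and gives confidence intervals for generalized linear model (GLM) coefficients. The negative half has a quantitative form, in which the ambient dimension $p$ governs the error even when the index is known. We also show that the restriction to interior targets cannot simply be dropped.

Section~\ref{sec:method} describes the model and the estimator. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their limits. All proofs are in the Supplemental Materials at the end of the paper.

\section{Method}\label{sec:method}

Let $Y$ be the outcome and $R$ the indicator that it is observed. The vector $W=(Z,X^\top)^\top\in\RR^p$ collects the surrogate $Z$ and the covariates $X$, and its support is a known convex body $K$. We observe $n$ independent copies of $(W,R,RY)$. The surrogate is informative:
\[
Y\perp W\mid U,\qquad U=\Gamma^\top W,
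\]
where $\Gamma$ is an unknown $p\times d$ matrix with orthonormal columns, and $d\ge1$ is known with $2d<p$. Write $g(u)=E[Y\mid U=u]$ and $\pi(w)=P(R=1\mid W=w)$. In place of MAR we assume
\begin{equation}\label{eq:model}
P(R=1\mid W,Y)=\Lambda\{h(W)+q(U,Y)\},
\end{equation}
with $h$ and $q$ unknown. The case $q=0$ is MAR. A \emph{link} is a known real-analytic function $\Lambda:I\to(0,1)$ on an open interval $I$, with $\Lambda'>0$.

The target is $\psi=E[a(W)Y]$. The function $a$ is known, bounded and not almost everywhere zero. It vanishes outside a known convex body $K_0$ in the interior of $K$. Let $K_j$ be the set of points within distance $j\rho$ of $K_0$, where $\rho>0$ is chosen so that $K_4\subset K$. GLM coefficients are functions of such targets (Corollary~\ref{cor:glm}).

We write $C^s$ for the H\"older space of bounded functions whose derivatives of order below $s$ are bounded, with those of the highest order H\"older continuous of exponent $s-\lceil s\rceil+1$. A dot denotes a Jacobian.

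\subsection{A linear moment equation}

Put $\kappa=\Lambda''/\Lambda'$. Call the link \emph{straight} if $\kappa$ is constant and \emph{curved} otherwise. The straight links are $\lambda_0+\lambda_1t$ and $\lambda_0+\lambda_1e^{\lambda_2t}$ with $\lambda_2\ne0$. We call the second form with $\lambda_0=0$ a \emph{log link}.

Let $D=(1,R)^\top$ and $\bar D=(1,\pi(W))^\top$. For a straight link other than a log link, there are a function $\theta=(\theta_1,\theta_2)^\top$ and a known vector $\ell$ such that
\begin{equation}\label{eq:moment}
E[RY-D^\top\theta(U)\mid W]=0,\qquad g=\ell^\top\theta .
\end{equation}
Indeed, for $\Lambda(t)=\lambda_0+\lambda_1t$ we have $E[RY\mid W]=\pi(W)g(U)+\lambda_1\mathrm{Cov}\{Y,q(U,Y)\mid U\}$. So we can take $\theta_2=g$, let $\theta_1$ be the last term, and put $\ell=(0,1)^\top$. For $\Lambda(t)=\lambda_0+\lambda_1e^{\lambda_2t}$, put
\[
\theta_2(U)=\frac{E[Ye^{\lambda_2q(U,Y)}\mid U]}{E[e^{\lambda_2q(U,Y)}\mid U]} .
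\]
Then $E[RY\mid W]=\lambda_0g(U)+\{\pi(W)-\lambda_0\}\theta_2(U)$. So we can take $\theta_1=\lambda_0(g-\theta_2)$ and $\ell=(1/\lambda_0,1)^\top$.

The function $h$ does not appear in \eqref{eq:moment}. Any function of $W$ may therefore serve as an instrument for $R$. We use $\wh D=(1,\wh\pi(W))^\top$, where $\wh\pi$ is a crude estimate of $\pi$. Below, $m(w)=\theta(\Gamma^\top w)$, and $s$ is the smoothness of $\theta$. The symbols $\wh E_1,\dots,\wh E_4$ denote means over four disjoint subsamples. Section~\ref{sec:impl} lists the tuning choices.

\subsection{First step: locating the index}

Dimension reduction on the complete cases does not work here, because $E[Y\mid W,R=1]=\theta_2(U)+\theta_1(U)/\pi(W)$ is generally not a function of $U$. We compare pairs of candidate indices instead.

Let $\mathcal G$ be a finite set of candidates for $\Gamma$, and let $\mathcal W$ be a finite subset of $K_2$. For $G,G'\in\mathcal G$, choose a $p\times2d$ matrix $B$ with orthonormal columns whose span contains the columns of both. For $w\in\mathcal W$, put $z=B^\top(W-w)/\hbar_1$. Let $\phi$ be the vector of monomials in $z$ of degree below $s$, multiplied by $1\{|z|\le1\}$. Solve the local instrumental variable equation
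\begin{equation}\label{eq:local}
\wh E_2\big[(\phi\otimes\wh D)\{RY-(\phi\otimes D)^\top\vartheta\}\big]=0 ,
\end{equation}
and let $\wh m_{G,G'}(w)\in\RR^2$ be the block of $\vartheta$ that belongs to the constant monomial. This estimate is accurate if either $G$ or $G'$ is correct. We therefore define, coordinate by coordinate,
\[
\wh m(w)=\max_{G\in\mathcal G}\min_{G'\in\mathcal G}\wh m_{G,G'}(w).
\]
A related combination of pairwise estimates appears in Juditsky and Nemirovski (2018). Finally, let $(\wt\Gamma,\wt\theta)$ minimize $\max_{w\in\mathcal W}|\wh m(w)-\theta'(G^\top w)|$ over $G\in\mathcal G$ and over $\theta'$ in a finite set $\Theta$. Put $\wt m(w)=\wt\theta(\wt\Gamma^\top w)$.

\subsection{Second step: debiasing with a balancing weight}

Partition $\RR^d$ into cubes of side $\hbar_2$, and let $\wt{\mathcal U}$ be the union of the cubes that meet $\wt\Gamma^\top K_0$. Let $\mathcal S$ be the linear space of $\RR^2$-valued functions
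\begin{equation}\label{eq:sieve}
F(w)=1\{\wt\Gamma^\top w\in\wt{\mathcal U}\}\Big\{f(\wt\Gamma^\top w)+\dot{\wt\theta}(\wt\Gamma^\top w)\,\Xi^\top w\Big\}.
\end{equation}
Here $f$ is a polynomial of degree below $s$ on each cube, and $\Xi$ is a $p\times d$ matrix with $\Xi^\top\wt\Gamma=0$. The two terms represent errors in $\wt\theta$ and in $\wt\Gamma$. The weight is $\wh\omega=\wh D^\top\wh F$, where $\wh F\in\mathcal S$ solves the linear system
\begin{equation}\label{eq:balance}
\wh E_3[\wh\omega\,D^\top F]=\wh E_3[a\,\ell^\top F]\qquad\text{for all }F\in\mathcal S .
\end{equation}
This is an instrumental variable form of the balancing idea in Park et al.\ (2022) and Hirshberg and Wager (2021). The estimator is
\[
\wh\psi=\wh E_4[\wh\xi],\qquad \wh\xi=a(W)\ell^\top\wt m(W)+\wh\omega(W)\{RY-D^\top\wt m(W)\}.
\]
Let $\wh\sigma^2$ be the sample variance of $\wh\xi$ in the fourth subsample.

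\subsection{Implementation}\label{sec:impl}

The first three subsamples have size $n_0=\lfloor n/\log n\rfloor$ each, and the fourth holds the remaining observations. The estimate $\wh\pi(w)$ is the mean of $R$ over the observations of the first subsample within distance $1/\log n$ of $w$. The bandwidths are $\hbar_1=n^{-1/(2s+2d)}$ and $\hbar_2=n^{-1/(2s-1)}$.

The sets $\mathcal G$ and $\mathcal W$ are $1/n$-nets, of size polynomial in $n$, of the $p\times d$ orthonormal matrices and of $K_2$. The set $\Theta$ is a finite subset of the ball of radius $\log n$ in $C^s$. It approximates each member of that ball to within $1/n$ on $\{u:|u|\le\sup_{w\in K}|w|\}$. Empty means, and solutions of singular systems, are set to zero.

\section{Theoretical properties}\label{sec:theory}

Throughout, $s>d+1$ is fixed. In the following assumptions $L$ is a constant that the estimator does not need to know.

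\begin{assumption}\label{a:design}
The density $f_W$ of $W$ satisfies $L^{-1}\le f_W\le L$ on $K$, and $|Y|\le L$.
\end{assumption}

\begin{assumption}\label{a:complex}
The propensity $\pi$ is continuous on $K$. For every affine subspace $\mathcal L$ of codimension $2d$ that meets $K_3$, we have $\max_{\mathcal L\cap K}\pi-\min_{\mathcal L\cap K}\pi\ge L^{-1}$.
\end{assumption}

\begin{assumption}\label{a:theta}
Equation~\eqref{eq:moment} holds with $\|\theta\|_{C^s}\le L$, and $\int_{K_0}\dot\theta(\Gamma^\top w)^\top\dot\theta(\Gamma^\top w)\,dw\succeq L^{-1}I_d$.
\end{assumption}

Assumption~\ref{a:complex} says that the missing mechanism is complex: fixing $2d$ linear combinations of $W$ never fixes the propensity. It holds, for example, for a strongly convex or strongly concave $\pi$, and it is stable under small uniform perturbations. It fails for a single-index propensity. The matrix condition in Assumption~\ref{a:theta} says that all $d$ index directions matter.

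To describe the limit of the weight, let $\mathcal T$ be the space of functions
\[
F(W)=1\{U\in\Gamma^\top K_0\}\{f(U)+\dot\theta(U)\Xi^\top W\},\qquad f\in L_2(\RR^d;\RR^2),\quad \Xi^\top\Gamma=0 .
\]
The proof shows that there is a unique $F_0\in\mathcal T$ for which $\omega_0=\bar D^\top F_0$ satisfies
\begin{equation}\label{eq:riesz}
E[\omega_0\,\bar D^\top F]=E[a\,\ell^\top F]\qquad\text{for all }F\in\mathcal T .
\end{equation}
Put $\varepsilon=RY-D^\top\theta(U)$ and $\xi_0=a(W)g(U)+\omega_0(W)\varepsilon$.

\begin{theorem}\label{thm:normal}
Under Assumptions~\ref{a:design}--\ref{a:theta},
\[
\wh\psi=\wh E_4[\xi_0]+o_p(n^{-1/2}),\qquad \sqrt n(\wh\psi-\psi)\to N(0,\sigma^2)\ \text{ in distribution},
\]
where $\sigma^2=\mathrm{Var}(\xi_0)$, and $\wh\sigma^2\to\sigma^2$ in probability. Moreover, $\wh\psi-\psi=O_p(n^{-1/2})$ uniformly over all laws that satisfy the assumptions with a common $L$ and a common modulus of continuity for $\pi$.
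\end{theorem}

The modulus of continuity is arbitrary, so $\wh\pi$ may converge arbitrarily slowly.

\begin{remark}
Taking $\Xi=0$ in \eqref{eq:riesz} gives $E[\omega_0R\mid U]=E[a\mid U]$ and $E[\omega_0\mid U]=\ell_1E[a\mid U]$. The first identity is the balancing equation of Park et al.\ (2022). The second removes the bias due to nonignorability. For the multiplicative link $\Lambda(t)=1-e^{-t}$ the two give $E[\omega_0(1-R)\mid U]=0$, so a nonzero $\omega_0$ must take both signs.
\end{remark}

For the GLM, let $b''$ be continuous and positive. Let $\varpi(W)\ge0$ be a known bounded weight that vanishes outside $K_0$, with $E[\varpi XX^\top]$ positive definite. Suppose that $\beta^*$ minimizes the weighted deviance $E[\varpi\{b(X^\top\beta)-YX^\top\beta\}]$; the working model need not be correct. Apply the estimator with $a=\varpi X_j$ for each $j$, and collect the results in vectors $\wh\psi$ and $\xi_0$. Let $\wh\beta$ minimize $\wh E_4[\varpi\, b(X^\top\beta)]-\wh\psi^\top\beta$.

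\begin{corollary}\label{cor:glm}
Under Assumptions~\ref{a:design}--\ref{a:theta}, $\sqrt n(\wh\beta-\beta^*)$ is asymptotically normal with mean zero and covariance $V^{-1}\mathrm{Var}\{\xi_0-\varpi Xb'(X^\top\beta^*)\}V^{-1}$, where $V=E[\varpi\, b''(X^\top\beta^*)XX^\top]$.
\end{corollary}

We now turn to arbitrary links. Let $Y$ be binary, so that \eqref{eq:model} can be written as $\Lambda\{h(W)+q(U)Y\}$. A law of this form is \emph{regular} if
\begin{itemize}
\item Assumptions~\ref{a:design} and~\ref{a:complex} hold for some $L$;
\item $g,q\in C^s(\RR^d)$, $g$ is bounded away from $0$ and $1$, and the gradients of $g$ at the points of $\Gamma^\top K_0$ span $\RR^d$;
\item $h$ is continuous, and $h(w)$ and $h(w)+q(\Gamma^\top w)$ belong to $I$ for all $w\in K$.
\end{itemize}
The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $\Lambda$ be a link, and let $\psi=E[a(W)Y]$ be a target as in Section~\ref{sec:method}. The following statements are equivalent.
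\begin{enumerate}
\item[(a)] The link is straight and is not a log link.
\item[(b)] There are estimators $\wh\psi_n$ with $\wh\psi_n-\psi=O_p(n^{-1/2})$ under every regular law.
\item[(c)] There are estimators $\wh\psi_n$ and positive numbers $\delta_n\to0$ with $\wh\psi_n-\psi=O_p(\delta_n)$ under every regular law.
\end{enumerate}
For a curved link, (c) fails even in a submodel where $\Gamma$, $q$ and $f_W$ are known and $g$ is known up to one real parameter.
\end{theorem}

Statement (c) asks for no uniformity, so its failure occurs at a single law that does not change with $n$. Ritov and Bickel (1990) gave results of this type for other functionals.

The reason for the dichotomy is geometric. For fixed $U$, the response probabilities for $Y=0$ and $Y=1$ move along the curve $t\mapsto(\Lambda(t),\Lambda(t+q))$ as $h$ varies. If $h$ oscillates faster than the sample can resolve, the data show only averages of points on this curve. For a straight link the curve is a line, and the averages stay on it. For a curved link they fill a two-dimensional set, which leaves room to hide a change in $g$.

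A log link fails for a simpler reason, namely that $\psi$ is not identified. This is not the obstacle for the logistic, probit and complementary log-log links, which are curved and strictly log-concave. The next proposition confirms this. For the logistic link with a designated instrument, see Sun et al.\ (2018).

\begin{proposition}\label{prop:id}
If $\log\Lambda$ is strictly concave, then two regular laws with the same observed-data distribution have the same $\psi$.
\end{proposition}

We next ask how smooth $h$ must be under a curved link. Fix a regular law with parameters $(\Gamma,g,q,h)$. Fix a smooth function $\varphi$ on $\RR^d$, bounded with all its derivatives, such that $E[a(W)\varphi(U)]\ne0$. Let $P_{\tau,h'}$ be the law obtained by replacing $g$ with $g+\tau\varphi$ and $h$ with $h'$, and define the local experiment
\[
\mathcal N_\delta=\{P_{\tau,h'}:|\tau|\le\delta,\ \|h'-h\|_{C^\nu}\le\delta\}.
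\]
The relevant curvature condition is
\begin{equation}\label{eq:curv}
\kappa\{h(w)+q(\Gamma^\top w)\}\ne\kappa\{h(w)\}\qquad\text{for all }w\in K .
\end{equation}
For the logistic, probit and complementary log-log links, $\kappa$ is strictly monotone, so \eqref{eq:curv} just says that $q$ does not vanish on $\Gamma^\top K$.

\begin{theorem}\label{thm:rate}
Let $0<\nu<p/4$, suppose that $g$, $q$ and $h$ belong to $C^\nu$, and let $\delta>0$ be small enough.
\begin{enumerate}
\item[(a)] If \eqref{eq:curv} holds, there is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\wh\psi_n}\ \sup_{P\in\mathcal N_\delta}P\big\{|\wh\psi_n-\psi|\ge c\,n^{-4\nu/(4\nu+p)}\big\}\ge\tfrac14 .
\]
\item[(b)] For the logistic link, some estimator has error $O_p(n^{-4\nu/(4\nu+p)})$ uniformly over $\mathcal N_\delta$.
\item[(c)] For a straight link other than a log link, the estimator of Section~\ref{sec:method} has error $O_p(n^{-1/2})$ uniformly over $\mathcal N_\delta$.
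\end{enumerate}
\end{theorem}

Under \eqref{eq:curv}, root-$n$ estimation thus requires $\nu\ge p/4$, whatever the value of $d$. The exponent is familiar from quadratic functionals (Robins et al., 2008, 2009), and the proof of (b) uses their second-order estimator. The proof of (a) borrows from Shen et al.\ (2020) the idea of splitting a random design into small clusters.

Our last result explains the restriction on the target. Near an exposed point of $K$, a continuous propensity is almost constant and carries little information about selection.

\begin{proposition}\label{prop:boundary}
Let $\Lambda$ be any link. For all estimators $\wh\psi_n$ and all positive $\delta_n\to0$, there is a regular law under which $\wh\psi_n-E[Y]$ is not $O_p(\delta_n)$. This law can be chosen so that $\pi$ is nonconstant on every segment in $K$.
\end{proposition}

\section{Discussion}\label{sec:disc}

The link in a selection model is usually chosen for convenience. In the model studied here, it decides whether a hard-to-estimate propensity has no effect on the rate or rules out every rate. This gives a statistical reason to consider additive or multiplicative response models when the missing mechanism is complex. It is not a reason to believe them: the link is an assumption, and different admissible links generally give different values of $\psi$. They all give the same value under MAR, where $\theta_1=0$.

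Several limits should be noted. Theorem~\ref{thm:normal} does not contain the result of Park et al.\ (2022), who need neither Assumption~\ref{a:complex} nor an interior target. We treat continuous covariates, with $p$ fixed and $d$ and $s$ known. We do not claim that the condition $s>d+1$ is sharp or that the variance $\sigma^2$ is minimal. The upper bound in Theorem~\ref{thm:rate}(b) concerns only the local experiment $\mathcal N_\delta$. Finally, the first step searches over nets and was designed for its proof. A practical replacement, and a numerical study, are left for future work.

\section*{Supplemental Materials}

\subsection*{S.1\quad Proof of Theorem~\ref{thm:normal} and Corollary~\ref{cor:glm}}

In this subsection, $c$ and $C$ are positive constants that depend on the law only through $L$ and the modulus of continuity of $\pi$. We write $x_n\lesssim y_n$ if $x_n\le C(\log n)^Cy_n$ with probability tending to one. Put $r_n=n^{-s/(2s+2d)}$. Expectations of estimated functions are taken over a new observation. All statements in Steps 1--5 are uniform over the class in the theorem.

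\begin{lemma}\label{lem:coercive}
For every $p\times2d$ matrix $B$ with orthonormal columns and every measurable $f:\RR^{2d}\to\RR^2$,
\[
E[\{\bar D^\top f(B^\top W)\}^2]\ge c\int_{B^\top K_3}|f(v)|^2dv\ge c'\int_{K_3}|f(B^\top w)|^2dw .
\]
\end{lemma}

\begin{proof}
Fix $v\in B^\top K_3$. The section $\{w\in K:B^\top w=v\}$ is convex and contains a $(p-2d)$-dimensional ball of radius $\rho$. It also contains two points at which $\pi$ differs by at least $1/L$. Contract the ball toward each of these points by a common ratio. Choose this ratio, depending only on the modulus of continuity and $L$, so that $\pi$ stays within $1/(4L)$ of its value at the respective point.

We obtain two disjoint balls in the section, of equal volume at least $c$, on which the values of $\pi$ differ by at least $1/(2L)$. If $\pi_1,\pi_2\in[0,1]$ differ by that much, then $(x_1+\pi_1x_2)^2+(x_1+\pi_2x_2)^2\ge c|x|^2$. Hence the integral of $\{(1,\pi(w))x\}^2$ over the section is at least $c|x|^2$. Take $x=f(v)$, integrate over $v$, and use $f_W\ge1/L$. The second inequality holds because sections have bounded volume.
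\end{proof}

\paragraph{Step 1: the instrument.}
By convexity, each ball of radius $1/\log n$ centered in $K$ has probability at least $c(\log n)^{-p}$. Balls form a VC class, so the numerator and denominator of $\wh\pi$ are uniformly within $O_p(n_0^{-1/2})$ of their means. Hence $\|\wh\pi-\pi\|_\infty=o_p(1)$. For every $F$,
\begin{equation}\label{eq:swap}
E[\wh D^\top F\,\bar D^\top F]\ge E[(\bar D^\top F)^2]-2\|\wh\pi-\pi\|_\infty E|F|^2 .
\end{equation}

\paragraph{Step 2: the pilot estimate.}
Condition on the first subsample. The window $\{|z|\le1\}$ in \eqref{eq:local} has probability at most $C\hbar_1^{2d}$. Consider a bounded function of an observation that vanishes outside the window. By Bernstein's inequality, its mean $\wh E_2$, divided by $\hbar_1^{2d}$, differs from its expectation by at most
\[
C\{\log n/(n_0\hbar_1^{2d})\}^{1/2}\lesssim r_n .
\]
By a union bound, this holds simultaneously for all $G$, $G'$, $w$ and all the functions used in this step.

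For large $n$, the set of values of $B^\top W$ with $|z|\le1$ is a ball contained in $B^\top K_3$. Lemma~\ref{lem:coercive} and \eqref{eq:swap} then give
\[
\hbar_1^{-2d}\,x^\top E[(\phi\otimes\wh D)(\phi\otimes D)^\top]x\ge c|x|^2\qquad\text{for all }x ,
\]
with probability tending to one. So the empirical version of this matrix has a bounded inverse.

Let $G_0\in\mathcal G$ be within $1/n$ of $\Gamma$, and suppose that $G=G_0$ or $G'=G_0$. Then $\theta(G_0^\top W)$ is a $C^s$ function of $B^\top W$, and it is within $C/n$ of $m(W)$. Its Taylor polynomial at $B^\top w$ gives a vector $\vartheta^*$, with constant block $\theta(G_0^\top w)$, such that on the window
\[
|RY-(\phi\otimes D)^\top\vartheta^*-\varepsilon|\le C\hbar_1^s=Cr_n .
\]
Since $E[(\phi\otimes\wh D)\varepsilon]=0$, it follows that $|\wh m_{G,G'}(w)-m(w)|\lesssim r_n$. Coordinate by coordinate,
\[
\min_{G'}\wh m_{G_0,G'}(w)\le\wh m(w)\le\max_G\wh m_{G,G_0}(w),
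\]
so $\max_{\mathcal W}|\wh m-m|\lesssim r_n$. Now compare the minimizer $(\wt\Gamma,\wt\theta)$ with $G_0$ and a member of $\Theta$ close to $\theta$. Since $\wt m$ and $m$ have Lipschitz constants at most $C\log n$, we obtain
\begin{equation}\label{eq:pilot}
\sup_{K_2}|\wt m-m|\lesssim r_n .
\end{equation}

\paragraph{Step 3: the index.}
Let $e$ be a unit vector orthogonal to $\wt\Gamma$, and put $x=\Gamma^\top e$. By Assumption~\ref{a:theta}, some $w\in K_0$ has $|\dot\theta(\Gamma^\top w)x|\ge c|x|$. Since $s>2$ and $|x|\le1$, for a small constant $t\in(0,\rho]$ we have
\[
|m(w+te)-m(w)|\ge ct|x|-Ct^2|x|^2\ge ct|x|/2 .
\]
On the other hand $\wt m(w+te)=\wt m(w)$, so \eqref{eq:pilot} gives $|x|\lesssim r_n$. Thus $\|\Gamma^\top(I_p-\wt\Gamma\wt\Gamma^\top)\|\lesssim r_n$, and the singular values of $\Gamma^\top\wt\Gamma$ tend to one. Define
\[
\theta^\circ(u)=\theta(\Gamma^\top\wt\Gamma u),\qquad \Xi_*^\top=(\Gamma^\top\wt\Gamma)^{-1}\Gamma^\top(I_p-\wt\Gamma\wt\Gamma^\top).
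\]
Then $\Xi_*^\top\wt\Gamma=0$, $\|\Xi_*\|\lesssim r_n$, and
\begin{equation}\label{eq:reparam}
m(w)=\theta^\circ(\wt\Gamma^\top w+\Xi_*^\top w).
\end{equation}
By \eqref{eq:pilot}, $|\theta^\circ-\wt\theta|\lesssim r_n$ on $\wt\Gamma^\top K_2$. The $C^s$ norm of this difference is at most $C\log n$. Expand it on balls of radius $r_n^{1/s}$ and use the equivalence of norms on polynomials. This gives
\begin{equation}\label{eq:grad}
\sup_{\wt\Gamma^\top K_1}\big|\dot\theta^\circ-\dot{\wt\theta}\big|\lesssim r_n^{1-1/s}.
\end{equation}
For large $n$ we have $\wt{\mathcal U}\subset\wt\Gamma^\top K_1$. Hence $\wt\theta$ and $\dot{\wt\theta}$ are bounded by $C$ on $\wt{\mathcal U}$, and
\begin{equation}\label{eq:grad2}
\dot{\wt\theta}(\wt\Gamma^\top w)=\dot\theta(\Gamma^\top w)\Gamma^\top\wt\Gamma+o_p(1)\quad\text{uniformly over }w\in K\text{ with }\wt\Gamma^\top w\in\wt{\mathcal U}.
\end{equation}

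\paragraph{Step 4: the balancing system is well conditioned.}
For $F$ as in \eqref{eq:sieve}, put $\|F\|_*^2=\int_{\wt{\mathcal U}}|f|^2+\|\Xi\|^2$, with the Frobenius norm on matrices. We claim that, with probability tending to one,
\begin{equation}\label{eq:equiv}
c\|F\|_*^2\le E[(\bar D^\top F)^2]\le2E|F|^2\le C\|F\|_*^2\qquad\text{for all }F\in\mathcal S .
\end{equation}
Only the first inequality needs proof. The function $F$ depends on $w$ only through $(\wt\Gamma,\Xi)^\top w$, so Lemma~\ref{lem:coercive} gives $E[(\bar D^\top F)^2]\ge c\int_{K_2}|F|^2$.

For $u\in\wt{\mathcal U}$, choose $w_u\in K_1$ with $\wt\Gamma^\top w_u=u$. The set $K_2$ contains the ball $\{w_u+z:\wt\Gamma^\top z=0,\ |z|\le\rho\}$, and $F$ is affine on this ball. By symmetry, the integral of $|F|^2$ over the ball is at least
\[
c\big\{|f(u)+\dot{\wt\theta}(u)\Xi^\top w_u|^2+\|\dot{\wt\theta}(u)\Xi^\top\|^2\big\}\ge c'\big\{|f(u)|^2+\|\dot{\wt\theta}(u)\Xi^\top\|^2\big\}.
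\]
Integrate over $u$. By \eqref{eq:grad2} and Assumption~\ref{a:theta}, $\int_{\wt{\mathcal U}}\dot{\wt\theta}^\top\dot{\wt\theta}\succeq cI_d$, and \eqref{eq:equiv} follows.

The argument did not use that $f$ is piecewise polynomial, so it applies equally to $\mathcal T$. Therefore $\mathcal T$ is a Hilbert space under the inner product $E[\bar D^\top F\,\bar D^\top F']$, and $F\mapsto E[a\ell^\top F]$ is a bounded functional on it. This proves that $F_0$ exists and is unique.

\paragraph{Step 5: the bias.}
Condition on the first two subsamples. Choose a basis of $\mathcal S$ that is orthonormal for $\|\cdot\|_*$ and consists of polynomials on single cubes and of elements with $f=0$. Arrange it as the columns of a matrix $\Phi(w)$. Then $\|\Phi(w)\|^2\le CJ_n$, where $J_n=\hbar_2^{-d}=n^{d/(2s-1)}$. Put
\[
A=E[\Phi^\top D\wh D^\top\Phi],\qquad v=E[a\Phi^\top\ell],\qquad \gamma_n=A^{-1}v .
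\]
By \eqref{eq:swap} and \eqref{eq:equiv}, $\|A\|_{\rm op}$, $\|A^{-1}\|_{\rm op}$, $|v|$ and $|\gamma_n|$ are all at most $C$. Let $\wh A$ and $\wh v$ be the versions computed with $\wh E_3$. Equation~\eqref{eq:balance} says that $\wh F=\Phi\wh\gamma$ with $\wh A\wh\gamma=\wh v$. Computing second moments over the third subsample gives
\[
E\|\wh A-A\|^2\le CJ_n^2/n_0\to0,\qquad E|\wh v-\wh A\gamma_n|^2\le CJ_n/n_0 .
\]
Hence $|\wh\gamma-\gamma_n|=|\wh A^{-1}(\wh v-\wh A\gamma_n)|\lesssim(J_n/n)^{1/2}$. In particular $E[\wh\omega^2]\le C$ with probability tending to one.

Given the first three subsamples, \eqref{eq:moment} shows that
\[
E[\wh\xi]-\psi=E[(\wh\omega\bar D-a\ell)^\top(m-\wt m)] .
\]
Both $\wh\omega$ and $a$ vanish unless $\wt\Gamma^\top W\in\wt{\mathcal U}$. Let $F_*=\Phi\gamma_*\in\mathcal S$ have $\Xi=\Xi_*$, and let its $f$ be the Taylor polynomial of $\theta^\circ-\wt\theta$ on each cube. By \eqref{eq:reparam} and \eqref{eq:grad}, on the set where $\wt\Gamma^\top w\in\wt{\mathcal U}$,
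\[
|m-\wt m-F_*|\lesssim\hbar_2^s+r_n^{2-1/s},\qquad\text{and}\qquad|\gamma_*|\lesssim r_n .
\]
Also $E[(\wh\omega\bar D-a\ell)^\top F_*]=\gamma_*^\top A(\wh\gamma-\gamma_n)$. Therefore
\[
|E[\wh\xi]-\psi|\lesssim n^{-s/(2s-1)}+n^{-(2s-1)/(2s+2d)}+n^{-1/2}\,n^{d/(4s-2)-s/(2s+2d)} .
\]
Because $s>d+1$, we have $(2s-1)/(2s+2d)>1/2$ and $d/(4s-2)<1/4<s/(2s+2d)$. So the bias is $o_p(n^{-1/2})$. Since $E[\wh\xi^2]\le C$ with probability tending to one, Chebyshev's inequality proves the uniform claim of the theorem.

\paragraph{Step 6: the limit of the weight.}
Now fix the law. We show that $\wh\omega\to\omega_0$ in $L_2(P)$, in probability. Put $F_n=\Phi\gamma_n$. By Step 5, it suffices to prove that $\wh D^\top F_n\to\omega_0$ along every deterministic sequence $(\wh\pi,\wt\Gamma,\wt\theta)$ that satisfies the bounds of Steps 1--3.

We may pass to a subsequence along which $\wt\Gamma$ converges. After rotating the index, which does not change $\mathcal T$, we may assume that $\wt\Gamma\to\Gamma$. Write $\wt U=\wt\Gamma^\top W$. The boundary of $\Gamma^\top K_0$ is a null set. So, using \eqref{eq:grad2},
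\begin{equation}\label{eq:conv}
1\{\wt U\in\wt{\mathcal U}\}\to1\{U\in\Gamma^\top K_0\},\qquad
1\{\wt U\in\wt{\mathcal U}\}\dot{\wt\theta}(\wt U)\to1\{U\in\Gamma^\top K_0\}\dot\theta(U),
\end{equation}
boundedly and almost surely. Approximate the $f$ of $F_0$ by continuous functions and then by functions constant on cubes. Replace its $\Xi$ by $(I_p-\wt\Gamma\wt\Gamma^\top)\Xi$. This gives $F_n'\in\mathcal S$ with $F_n'\to F_0$ in $L_2(P)$.

Let $H=\omega_0\bar D-a\ell$. It vanishes unless $U\in\Gamma^\top K_0$. By \eqref{eq:riesz}, $E[H\mid U]=0$ and $E[H^\top\dot\theta(U)\Xi^\top W]=0$ for every $p\times d$ matrix $\Xi$. We claim that
\begin{equation}\label{eq:orth}
\sup\{|E[H^\top F]|:F\in\mathcal S,\ \|F\|_*\le1\}\to0 .
\end{equation}
For the second term of \eqref{eq:sieve}, this follows from \eqref{eq:conv}. For the first term, let $\mathcal R_G:L_2(K)\to L_2(\RR^d)$ integrate a function over the sections $\{G^\top w=u\}$. These operators are uniformly bounded. They converge as $G\to\Gamma$ on continuous functions with compact support in the interior of $K$, and hence on all of $L_2(K)$. The first term contributes at most $\|\mathcal R_{\wt\Gamma}(Hf_W)\|_2$, which tends to $\|\mathcal R_\Gamma(Hf_W)\|_2=0$. This proves \eqref{eq:orth}.

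Take $F=F_n-F_n'$. By \eqref{eq:swap}, \eqref{eq:equiv}, the definition of $\gamma_n$ and \eqref{eq:orth},
\[
c\|F\|_*^2\le E[\wh D^\top F\,\bar D^\top F]=-E[H^\top F]+E[(\omega_0-\wh D^\top F_n')\bar D^\top F]=o(1)\|F\|_* .
\]
Thus $\wh D^\top F_n\to\omega_0$, as required. It follows that $E[(\wh\xi-\xi_0)^2]=o_p(1)$. Together with Step 5 and $E[\xi_0]=\psi$, this gives $\wh\psi=\wh E_4[\xi_0]+o_p(n^{-1/2})$ and $\wh\sigma^2\to\sigma^2$. The fourth subsample has size $n\{1-o(1)\}$, so the central limit theorem completes the proof of Theorem~\ref{thm:normal}.

For Corollary~\ref{cor:glm}, the objective is convex. Its gradient at $\beta^*$ is $-\wh E_4[\xi_0-\varpi Xb'(X^\top\beta^*)]+o_p(n^{-1/2})$, and the summand has mean zero. Its Hessian converges locally uniformly to a continuous function that equals $V$ at $\beta^*$. A Taylor expansion gives the result. \qed

\subsection*{S.2\quad Hiding a change in the outcome model}

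From here on, constants may depend on the fixed law and on $\varphi$.

\begin{lemma}\label{lem:mix}
Fix a regular law that satisfies \eqref{eq:curv}. There are $c_0,c,C>0$ such that, for $0<\alpha\le c$ and $0<\hbar\le1$, there are random continuous functions $h^0$ and $h^1$ on $K$ with the following properties.
\begin{enumerate}
\item[(a)] $\|h^j-h\|_\infty\le C\alpha$. If $g,q,h\in C^\nu$, then also $\|h^j-h\|_{C^\nu}\le C_\nu\alpha\hbar^{-\nu}$.
\item[(b)] Put $\eta=c_0\alpha^2$. For $j=0,1$, let $Q_j$ be the law of $n$ observations from $P_{j\eta,h^j}$, averaged over $h^j$. If $n\hbar^p\le c$, then $\mathrm{TV}(Q_0,Q_1)^2\le Cn^2\hbar^p\alpha^4$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A smooth field with a fixed marginal law.} Let $\chi:\RR^p\to[0,1]$ be smooth, equal to one on $[0,1]^p$ and zero outside $(-1,2)^p$. Let $V_k$, $k\in\mathbb Z^p$, be independent and uniform on a fixed interval whose length is the period of the cosine. Put
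\[
\zeta_\hbar(w)=\cos\Big\{\sum_kV_k\,\chi(w/\hbar-k)\Big\}.
\]
At each $w$, at least one $V_k$ has coefficient one. So $\zeta_\hbar(w)$ has exactly the law of $\zeta=\cos V_0$, which is symmetric with variance $1/2$. Moreover $\|\zeta_\hbar\|_{C^\nu}\le C_\nu\hbar^{-\nu}$. Two points more than $3\hbar$ apart in the maximum norm involve no common $V_k$.

\emph{Matching one observation.} Put $M(t,v)=E[\Lambda(t+\sqrt v\,\zeta)]$. Odd moments of $\zeta$ vanish, so $M$ extends analytically across $v=0$, and $M(t,v)=\Lambda(t)+v\Lambda''(t)/4+O(v^2)$. The Jacobian determinant of $(t,v)\mapsto(M(t,v),M(t+q,v))$ at $v=0$ is
\[
\tfrac14\Lambda'(t)\Lambda'(t+q)\{\kappa(t+q)-\kappa(t)\}.
\]
Let $x=(t,q,g,\varphi)$ range over the compact set of values of $(h(w),q(\Gamma^\top w),g(\Gamma^\top w),\varphi(\Gamma^\top w))$, $w\in K$. By \eqref{eq:curv}, the determinant does not vanish on this set. Consider the equations
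\begin{equation}\label{eq:match}
\begin{aligned}
(1-g-\eta\varphi)M(t',v')&=(1-g)M(t,v),\\
(g+\eta\varphi)M(t'+q,v')&=g\,M(t+q,v).
\end{aligned}
\end{equation}
By the implicit function theorem, for $x$ near the compact set and $(v,\eta)$ near zero they have a unique solution $(t',v')$ near $(t,0)$. It is smooth and equals $(t,v)$ when $\eta=0$. Hence $t'=t+\eta T_1$ and $v'=v+\eta T_2$, where $T_1$ and $T_2$ are smooth functions of $(x,v,\eta)$ that are bounded, as is each of their derivatives, on a smaller neighborhood.

Choose $c_0$ with $c_0\sup|T_2|\le1/2$. Take $v=\alpha^2$ and $\eta=c_0\alpha^2$, regard $T_1$ and $T_2$ as functions of $w$, and define
\[
h^0=h+\alpha\zeta_\hbar,\qquad h^1=h+\eta T_1+\alpha(1+c_0T_2)^{1/2}\zeta_\hbar .
\]
Property (a) follows from the product and chain rules.

Given $W=w$, an observation takes one of three values $o$: observed with $Y=0$, observed with $Y=1$, or missing. By \eqref{eq:match}, the probability of $o$, averaged over the field, is the same number $\bar p(o\mid w)$ for $j=0$ and $j=1$. It is bounded away from zero. Before averaging, the probability is $\bar p(o\mid w)\{1+e_j(o,w)\}$, where $E[e_j]=0$ and $|e_j|\le C\alpha\le1/2$.

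\emph{Clusters.} Condition on $W_1,\dots,W_n$, and join two observations if they are within $3\hbar$ in the maximum norm. Under each $Q_j$, different connected components are independent. On a component of size one, the two laws agree.

On a component of size $N\ge2$, the likelihood ratio of $Q_j$ to $\prod_i\bar p(o_i\mid W_i)$ is $E\prod_i\{1+e_j(o_i,W_i)\}$. This is at least $2^{-N}$. It is also within $C2^N\alpha^2$ of one, because the linear terms have mean zero. The squared Hellinger distance between the two laws on the component is therefore at most $C8^N\alpha^4$.

Counting spanning trees, the expected number of components of size $N$ is at most
\[
\binom nN N^{N-2}(C\hbar^p)^{N-1}\le n\,e^N(Cn\hbar^p)^{N-1}.
\]
Squared Hellinger distance is subadditive over independent components. Averaging over the design, we find that the squared Hellinger distance between $Q_0$ and $Q_1$ is at most $Cn\alpha^4\sum_{N\ge2}(Cn\hbar^p)^{N-1}$. For $n\hbar^p\le c$ this is at most $Cn^2\hbar^p\alpha^4$, which proves (b).
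\end{proof}

\subsection*{S.3\quad Proof of Theorem~\ref{thm:main}}

We use a Baire category argument.

\begin{lemma}\label{lem:baire}
Let $\mathcal X$ be an open subset of a Banach space. Let $x\mapsto P_x$ be continuous in total variation, and let $\psi(x)$ be continuous. Suppose that for every ball in $\mathcal X$ there are numbers $\psi_0\ne\psi_1$ with the following property. For every $n$, there are two priors in the ball, on which $\psi$ equals $\psi_0$ and $\psi_1$ respectively, whose $n$-sample mixtures are at total variation distance below $1/2$. Then, for all estimators $\wh\psi_n$ and positive $\delta_n\to0$, the set of $x$ at which $\wh\psi_n-\psi(x)=O_p(\delta_n)$ is meagre.
\end{lemma}

\begin{proof}
The set in question lies in the union over $N$ of the sets
\[
\mathcal X_N=\big\{x:P_x^n\{|\wh\psi_n-\psi(x)|>\delta_n^{1/2}\}\le1/4\text{ for all }n\ge N\big\}.
\]
The probability here is lower semicontinuous in $x$, by continuity in total variation and Fatou's lemma. So $\mathcal X_N$ is closed in $\mathcal X$. Suppose that it contains a ball, and take $n\ge N$ with $2\delta_n^{1/2}<|\psi_1-\psi_0|$. The event $\{|\wh\psi_n-\psi_0|\le\delta_n^{1/2}\}$ then has probability at least $3/4$ under one mixture and at most $1/4$ under the other. This is a contradiction, so each $\mathcal X_N$ is nowhere dense.
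\end{proof}

\paragraph{A reference law.}
Fix any $\Gamma$, and fix $t_0,t_0+q_0\in I$ with $q_0>0$. Let $W$ be uniform on $K$. Let $\varsigma$ be a smooth compactly supported function that equals $|u|^2$ near $\Gamma^\top K$. For small $\eta_0>0$, put
\[
g=\tfrac12+\eta_0\varsigma,\qquad q=q_0,\qquad h(w)=t_0+\eta_0|w|^2 .
\]
Then, in $C^2(K)$,
\[
\pi(w)=\text{const}+\eta_0\Big[\tfrac12\{\Lambda'(t_0)+\Lambda'(t_0+q_0)\}|w|^2+\{\Lambda(t_0+q_0)-\Lambda(t_0)\}|\Gamma^\top w|^2\Big]+O(\eta_0^2).
\]
So $\pi$ is strongly convex. Each section in Assumption~\ref{a:complex} contains a segment of length $2\rho$, so that assumption holds, and the law is regular. Regularity persists under perturbations of $(g,q,h)$ that are small in $C^s\times C^s\times C(K)$.

The Fourier transform of $a$ is nonzero at some $k\ne0$. Take $k/|k|$ as the first column of $\Gamma$. One of $\cos(|k|u_1)$ and $\sin(|k|u_1)$ is then a function $\varphi$ with $E[a(W)\varphi(U)]\ne0$.

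\paragraph{(a) implies (b), and (b) implies (c).}
For binary $Y$, the formulas after \eqref{eq:moment} express $\theta$ as a smooth function of $(g,q)$, so $\theta\in C^s$. Since $\dot g=\ell^\top\dot\theta$, the spanning condition on $g$ gives the matrix condition in Assumption~\ref{a:theta} for some $L$. Theorem~\ref{thm:normal} now gives (b). That (b) implies (c) is trivial.

\paragraph{(c) fails for a log link.}
Start from the reference law. For small $\tau\ne0$, put
\[
g'=g+\tau\varphi,\qquad h'=h+\frac1{\lambda_2}\log\frac{1-g(U)}{1-g'(U)},\qquad q'=q+\frac1{\lambda_2}\log\frac{g(1-g')}{g'(1-g)} .
\]
This leaves $(1-g)\Lambda(h)$ and $g\Lambda(h+q)$ unchanged. So two regular laws have the same observed-data distribution and different values of $\psi$.

\paragraph{(c) fails for a curved link.}
Choose $t_0$ and $q_0$ with $\kappa(t_0+q_0)\ne\kappa(t_0)$. For small $\eta_0$, the reference law satisfies \eqref{eq:curv}. Let $\mathcal X$ be a small ball around $(0,h)$ in $\RR\times C(K)$. Every $P_{\tau,h'}$ with $(\tau,h')\in\mathcal X$ is then regular and satisfies \eqref{eq:curv}.

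Given a ball in $\mathcal X$, apply Lemma~\ref{lem:mix} to the law at its center. Take $\alpha$ so small that both priors stay in the ball. The two values of $\psi$ differ by $c_0\alpha^2E[a\varphi(U)]$, which does not depend on $\hbar$. For each $n$, the total variation distance tends to zero as $\hbar\to0$. By Lemma~\ref{lem:baire} and Baire's theorem, any given estimator and rate fail at some point of $\mathcal X$. In this submodel $\Gamma$, $q$ and $f_W$ are fixed, and $g$ depends only on $\tau$. \qed

\subsection*{S.4\quad Proof of Theorem~\ref{thm:rate}}

(a) Apply Lemma~\ref{lem:mix} with $\hbar=n^{-2/(4\nu+p)}$ and $\alpha=c_1\hbar^\nu$. Since $\nu<p/4$, we have $n\hbar^p\to0$. Also $n^2\hbar^p\alpha^4=c_1^4$. For small $c_1$ and large $n$, both priors lie in $\mathcal N_\delta$ and $\mathrm{TV}(Q_0,Q_1)\le1/2$. The two values of $\psi$ differ by a nonzero constant times $\hbar^{2\nu}=n^{-4\nu/(4\nu+p)}$. Le Cam's two-point bound, applied to $Q_0$ and $Q_1$, gives the claim.

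(b) In $\mathcal N_\delta$, $\psi$ is a known affine function of $\tau$. Put $S_1=RY$, $S_0=R(1-Y)$ and $s_y(w)=E[S_y\mid W=w]$. The functions $s_y$ are uniformly bounded in $C^\nu$. For the logistic link, with $g_\tau=g+\tau\varphi$, we have $s_1/(g_\tau-s_1)=e^qs_0/(1-g_\tau-s_0)$. Clear the denominators, multiply by $\varphi$ and take expectations:
\[
\tau\,E[\varphi^2(S_1+e^qS_0)]=E[\varphi\{(1-g)S_1-e^qgS_0\}]+\int k\,s_0s_1\,dw,\qquad k=\varphi\,(e^q-1)f_W .
\]
The coefficient of $\tau$ is bounded away from zero. The two expectations are estimated at rate $n^{-1/2}$ by sample means, so it remains to estimate the integral. The function $k$ is known and bounded. By treating its positive and negative parts separately, we may assume that $k\ge0$.

Let $\Pi(w,w')$ be the kernel of the orthogonal projection in $L_2(k\,dw)$ onto piecewise polynomials of degree below $\nu$ on cubes of side $\hbar$. Its rank is at most $C\hbar^{-p}$. Use the U-statistic
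\[
\frac1{n(n-1)}\sum_{i\ne j}S_{0i}\frac{k(W_i)}{f_W(W_i)}\,\Pi(W_i,W_j)\,\frac{k(W_j)}{f_W(W_j)}S_{1j}.
\]
Its bias is $-\int k\,(s_0-\Pi s_0)(s_1-\Pi s_1)=O(\hbar^{2\nu})$. Since $k/f_W$ is bounded, the linear terms in its Hoeffding decomposition have variance $O(1/n)$. The second moment of its kernel is at most $C\iint\Pi(w,w')^2k(w)k(w')\,dw\,dw'\le C\hbar^{-p}$. So its variance is $O(n^{-1}+n^{-2}\hbar^{-p})$. The choice $\hbar=n^{-2/(4\nu+p)}$ gives the stated rate.

(c) For small $\delta$, the laws in $\mathcal N_\delta$ satisfy Assumptions~\ref{a:design}--\ref{a:theta} with a common $L$, and their propensities share a H\"older modulus. Apply Theorem~\ref{thm:normal}. \qed

\subsection*{S.5\quad Proofs of the propositions}

\paragraph{Proposition~\ref{prop:id}.}
Mark the parameters of the second law with primes, and fix $w\in K_0$. Choose an affine subspace through $w$, of codimension $2d$, on which both indices are constant. By Assumption~\ref{a:complex}, it contains $w_1,w_2\in K$ with $\pi(w_1)<\pi(w_2)$. Hence $\Delta=h(w_2)-h(w_1)$ and $\Delta'=h'(w_2)-h'(w_1)$ are both positive. By symmetry, assume that $\Delta'\ge\Delta$.

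For $y\in\{0,1\}$, put $t_y=h(w_1)+yq(\Gamma^\top w)$ and $p_y=P(Y=y\mid W=w)$, and define $t_y'$ and $p_y'$ likewise. The observed conditional probabilities are continuous, so they agree at every point of $K$. Thus
\[
p_y\Lambda(t_y)=p_y'\Lambda(t_y'),\qquad
\frac{\Lambda(t_y+\Delta)}{\Lambda(t_y)}=\frac{\Lambda(t_y'+\Delta')}{\Lambda(t_y')}\ge\frac{\Lambda(t_y'+\Delta)}{\Lambda(t_y')} .
\]
By strict log-concavity, $\Lambda(t+\Delta)/\Lambda(t)$ is strictly decreasing in $t$. So $t_y\le t_y'$, and hence $p_y\ge p_y'$, for both values of $y$. Both pairs sum to one, so they are equal. The two outcome regressions therefore agree on $K_0$. \qed

\paragraph{Proposition~\ref{prop:boundary}.}
Choose the first column of $\Gamma$ so that the first index coordinate has a unique maximizer $w^*$ in $K$, with maximum value $u^*$. Let $\mathcal X$ be a small ball of triples $(g,q,h)$ in $C^s\times C^s\times C(K)$, centered at the reference law. The caps $\{w\in K:(\Gamma^\top w)_1\ge u^*-r\}$ shrink to $w^*$ as $r\to0$. So every ball in $\mathcal X$ contains a triple for which $h$ equals a constant $t$ on some cap with $r>0$.

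Let $\varphi\ge0$ be smooth, bounded with all its derivatives, and positive exactly where $u_1>u^*-r$. Put $g'=g+\eta\varphi$, and define $t'(u)$ and $q'(u)$ by
\[
(1-g')\Lambda(t')=(1-g)\Lambda(t),\qquad g'\Lambda(t'+q')=g\Lambda(t+q).
\]
Put $h'(w)=h(w)+t'(\Gamma^\top w)-t$. Nothing changes where $\varphi=0$, and the changes in $g$, $q$ and $h$ are $O(\eta)$ in norm. For small $\eta>0$, we thus have two points of the ball with the same observed-data distribution and different values of $E[Y]$. By Lemma~\ref{lem:baire}, the set on which the estimator attains the rate $\delta_n$ is meagre.

Finally, for each $j$, consider the triples for which $\pi$ is constant on some segment in $K$ of length at least $1/j$. This set is closed, by compactness. It also has empty interior. Indeed, $\pi$ can be approximated uniformly by a polynomial plus a small multiple of a higher even power of $|w|$, and such a function is nonconstant on every segment. Any continuous function close to $\pi$ is produced by a small change in $h$, since $\Lambda'>0$. By Baire's theorem, some point of $\mathcal X$ avoids all these meagre sets. \qed

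\begin{thebibliography}{99}\small

\bibitem{c10} Chamberlain, G. (2010). Binary response models for panel data: identification and information. \emph{Econometrica} 78, 159--168.

\bibitem{c18} Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21, C1--C68.

\bibitem{e16} Escanciano, J. C., Jacho-Ch\'avez, D. and Lewbel, A. (2016). Identification and estimation of semiparametric two-step models. \emph{Quantitative Economics} 7, 561--589.

\bibitem{h79} Heckman, J. J. (1979). Sample selection bias as a specification error. \emph{Econometrica} 47, 153--161.

\bibitem{hw21} Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Annals of Statistics} 49, 3206--3227.

\bibitem{jn18} Juditsky, A. and Nemirovski, A. (2018). Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. arXiv:1804.00355.

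\bibitem{kl25} Kim, D. and Lee, Y. J. (2025). Point-identifying semiparametric sample selection models with no excluded variable. arXiv:2502.05353, version of July 2026.

\bibitem{o80} Olsen, R. J. (1980). A least squares correction for selectivity bias. \emph{Econometrica} 48, 1815--1820.

\bibitem{pz24} Pan, Z. and Zhang, Y. (2024). Locally robust semiparametric estimation of sample selection models without exclusion restrictions. arXiv:2412.01208.

\bibitem{p22} Park, J., Liang, M., Zhao, Y.-Q. and Zhong, X. (2022). Efficient surrogate-assisted inference for patient-reported outcome measures with complex missing mechanism. arXiv:2210.09362.

\bibitem{rb90} Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. \emph{Annals of Statistics} 18, 925--938.

\bibitem{r08} Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 335--421.

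\bibitem{rr97} Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine} 16, 285--319.

\bibitem{r00} Robins, J. M., Rotnitzky, A. and Scharfstein, D. O. (2000). Sensitivity analysis for selection bias and unmeasured confounding in missing data and causal inference models. In \emph{Statistical Models in Epidemiology, the Environment, and Clinical Trials}, 1--94. Springer.

\bibitem{r09} Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics} 3, 1305--1321.

\bibitem{s20} Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. \emph{Annals of Statistics} 48, 3589--3618.

\bibitem{s18} Sun, B., Liu, L., Miao, W., Wirth, K., Robins, J. and Tchetgen Tchetgen, E. J. (2018). Semiparametric estimation with data missing not at random using an instrumental variable. \emph{Statistica Sinica} 28, 1965--1983.

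\bibitem{tw17} Tchetgen Tchetgen, E. J. and Wirth, K. E. (2017). A general instrumental variable framework for regression analysis with outcome missing not at random. \emph{Biometrics} 73, 1123--1131.

\bibitem{z25} Zhang, Y., Park, C., Liu, J., Lee, Y., Yu, M., Robins, J. M. and Tchetgen Tchetgen, E. J. (2025). A multiplicative instrumental variable model for data missing not-at-random. arXiv:2509.22499.

\bibitem{z21} Zhao, P., Wang, L. and Shao, J. (2021). Sufficient dimension reduction and instrument search for data with nonignorable nonresponse. \emph{Bernoulli} 27, 930--945.

\end{thebibliography}

\end{document}
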